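# A Lower Bound for Minimizing L$^\natural$-Convex Functions with a Linear Inequality Constraint of Mixed Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Hayashi, and Nagano minimize the convex extension of an L$^\natural$-convex function of $n$ variables under one linear inequality in $\mathrm O(\log K\log B)$ scaling phases, where $K$ bounds the diameter of the effective domain and $B\ge n$ bounds the integer data. We examine this bound in an oracle model where one probe reveals the function on a product set with $q$ values per coordinate, a feasible point is given, and computation is free. For weights of both signs we show that randomized algorithms need $\Omega(\min\{\log B/\log q,\ n\log K/\log^2q\})$ probes, provided that $q\ge n\ge20\log q$, $K\ge q^{20}$, and $B\ge K^8$. Conversely, $\mathrm O(\log(nB))$ probes suffice when $q\ge8n^2\lceil\log K\rceil$. For positive weights, and for M$^\natural$-convex functions with arbitrary weights, $\mathrm O(\lceil\log K/\log q\rceil^2)$ probes suffice when $q\ge(8n)^4$. Hence, for suitable $q$ and $K$ polynomial in $n$ and for unrestricted $B$, allowing negative weights raises the number of probes from a constant to $\Omega(n/\log n)$.

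## 1. Introduction

L$^\natural$-convex and M$^\natural$-convex functions are the two basic classes of Murota's discrete convex analysis [12]. An L$^\natural$-convex function whose effective domain has diameter $K$ can be minimized in $\mathrm O(\log K)$ scaling phases, each consisting of submodular function minimizations (see [8, 12]). Fujishige, Hayashi, and Nagano [4] added one linear inequality and minimized the convex extension by a binary search on the Lagrange multiplier. For $n$ variables and integer data bounded by $B\ge n$, this takes $\mathrm O(\log K\log B)$ phases. They applied the search first to positive weight vectors, and then to general weight vectors and to M$^\natural$-convex functions.

We ask which of the two logarithms can be removed. To include all methods built on submodular set functions, we count *probes*. A probe of width $q$ returns the whole function on a product set with at most $q$ values in each coordinate. A single probe of polynomial width covers a scaling phase, a minimum-ratio problem, or a line search in a subdifferential. Given a feasible starting point, we obtain the following.

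- With weights of both signs, $\Omega(\log B/\log q)$ probes are necessary until $\log B$ reaches the order of $n\log K/\log q$. This assumes $q\ge n\ge20\log q$, $K\ge q^{20}$, and $B\ge K^8$ (Theorem 4.1).
- With arbitrary weights, $\mathrm O(\log(nB))$ probes of width $\mathrm O(n^2\log K)$ suffice (Theorem 5.3). At such widths the factor $\log K$ disappears from the number of probes, and the lower bound is tight up to a factor $\log q$ in the above range.
- For $q\ge(8n)^4$, positive weights need only $\mathrm O(\lceil\log K/\log q\rceil^2)$ probes, whatever $B$ is. The same holds for M$^\natural$-convex functions with arbitrary weights (Theorem 5.4).

Thus one of the three cases of [4] is much harder than the other two in this model. These bounds concern probes, not running time.

Hochbaum [7] showed that a logarithmic dependence on the range is unavoidable even for separable allocation problems. Chakrabarty, Graur, Jiang, and Sidford [2] proved that submodular function minimization needs $\Omega(n/\log n)$ rounds of polynomially many evaluations. Line search in submodular polyhedra in directions of mixed signs is studied in [5, 6, 13]. Every problem on a single set function costs one probe, so the difficulty found here has a different origin.

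The closest earlier construction is Carstensen's parametric minimum cut problem with exponentially many breakpoints [1], from which Mulmuley [11] derived a lower bound for parallel computation without bit operations. We use the idea of her example, together with the nested intervals of Nemirovsky and Yudin [14] and pointer chasing (see [15]). We know of no earlier oracle lower bound that separates the constrained problem of [4] with general weights from that with positive weights.

Section 2 fixes the model. Section 3 constructs the hard instances, and Section 4 proves the lower bound. Section 5 contains the upper bounds.

## 2. Definitions and the Oracle Model

Let $E$ be a set of $n\ge2$ elements. Put $E_0=E\cup\{0\}$, and extend every $x\in\mathbf R^E$ by $x(0)=0$. We write $\chi_X$ for the characteristic vector of $X$, and $\alpha^+=\max\{\alpha,0\}$. Distances are in the maximum norm, and logarithms are to base 2.

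Let $f:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$ be L$^\natural$-convex or M$^\natural$-convex, with $\mathrm{dom}f$ of diameter at most $K$, where $K\ge2$. Denote its convex extension by $\hat f$. We consider

$$
(P):\quad\text{Minimize }\ \hat f(x)\quad\text{subject to }\ \langle w,x\rangle\le\beta,\quad x\in\mathbf R^E.\tag{2.1}
$$

An instance is *$B$-bounded* if $\beta$, the entries of $w$, and the finite values of $f$ are integers of absolute value at most $B$.

An algorithm is given $w$, $\beta$, the bounds on the data, and a point $x^0\in\mathrm{dom}f$ with $\langle w,x^0\rangle\le\beta$. In a *probe of width $q$* it chooses sets $V_e\subseteq\mathbf Z$ with $|V_e|\le q$ $(e\in E)$ and receives the restriction of $f$ to $\prod_eV_e$. Probes are chosen adaptively, and all other computation is free.

Width 2 reveals any set function $X\mapsto f(x+s\chi_X)$, and width 3 reveals the subdifferential of $\hat f$ at a lattice point. Width $q$ covers any $q$ function evaluations. A scaling phase for an L$^\natural$-convex function makes $\mathrm O(n)$ steps of a common length [8], so it fits into one probe of width $\mathrm O(n)$.

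We use the following known facts (see [12]).

(F1) Both classes are closed under adding linear functions and restricting to boxes. If the $\varphi_{ee'}$ are univariate convex functions, then the following function is L$^\natural$-convex:

$$
f(x)=\sum_{e,e'\in E_0}\varphi_{ee'}(x(e)-x(e')).\tag{2.2}
$$

(F2) If $f$ is L$^\natural$-convex, then $\hat f$ is its linear interpolation on the Freudenthal cells, whose edges have directions $\chi_X$. The set $\mathrm{dom}\hat f$ is defined by bounds on the differences $x(e)-x(e')$ $(e,e'\in E_0)$. The function $\tilde f(\alpha,x)=\hat f(x-\alpha\mathbf 1)$ is submodular on $\mathbf R^{E_0}$.

(F3) In either class, if $s$ is a positive integer and $y\in\mathrm{dom}f$ minimizes $f$ on $y+s\mathbf Z^E$, then $f$ has a minimizer within distance $n(s-1)$ of $y$ [12, Theorems 6.37 and 7.18].

(F4) Let $Z$ be the set of minimizers of an M$^\natural$-convex function, and let $x,y\in Z$. Then $y-x$ is a nonnegative combination of vectors $g$ of the form $\chi_e-\chi_{e'}$ or $\pm\chi_e$ with $x+g\in Z$ (also see [3]).

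Put $f_\lambda(x)=f(x)-\lambda\langle w,x\rangle$. The next criterion is standard (cf. [4, Theorem 3.2]).

**Proposition 2.1**: *Let $\lambda\le0$, and let $x^*$ be a convex combination of minimizers of $f_\lambda$ with $\langle w,x^*\rangle=\beta$. Then $x^*$ is optimal for $(P)$. If $f_\lambda$ has only one minimizer, then $x^*$ is the only optimal solution.*

(Proof) Every feasible $x$ satisfies

$$
\hat f(x)\ge\hat f(x)+\lambda(\beta-\langle w,x\rangle)\ge\min f_\lambda+\lambda\beta=\hat f(x^*).
$$

The second inequality is strict outside the convex hull of the minimizers of $f_\lambda$. □

## 3. The Hard Instances and Their Optimal Solutions

Fix integers $p\ge3$, $t\ge1$, and $m\ge2$, and put

$$
Q=2^p,\qquad b=Q^4,\qquad A=b^t,\qquad K_0=QA,\qquad D=2AQ^3.\tag{3.1}
$$

The hidden data are strings $\xi^{i,j}\in\{0,\dots,Q-1\}^t$ for $1\le i\le m$ and $0\le j<Q$. They define *pointers* by

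$$
j_0=0,\qquad j_i=\text{the last digit of }\xi^{i,j_{i-1}}\quad(1\le i\le m).\tag{3.2}
$$

The digits of an optimal multiplier will encode the pointers. Two variables of level $i$ will respond to $j_{i-1}$ by settling at positions that encode $\xi^{i,j_{i-1}}$. Further variables, in pairs of opposite weights, will cancel the effect of all earlier pointers on that level. This cancellation keeps the domain small however many levels there are.

### 3.1. Functions of one variable

For $d\in\{1,\dots,b-2\}^t$ put $a(d)=\sum_{k=1}^td_kb^{t-k}$.

**Lemma 3.1**: *There are convex functions $H_d:\{0,\dots,A\}\to\mathbf Z$ with the following properties.*

(a) *$H_d(0)=H_d(A)=0$, and all slopes have absolute value less than $A$.*

(b) *The slopes are at most $0$ to the left of $a(d)+1$ and at least $1$ to its right.*

(c) *Write $x<A$ with $t$ digits in base $b$. If its first $k$ digits are not $d_1,\dots,d_k$, then $H_d(x)$ is determined by $x$ and $d_1,\dots,d_k$.*

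(Proof) For $0\le k\le t$ put $a_k=\sum_{l\le k}d_lb^{t-l}$ and $J_k=[a_k,a_k+b^{t-k}]$. The set $J_{k-1}\setminus J_k$ has a left part of length $d_kb^{t-k}$ and a right part of length $(b-1-d_k)b^{t-k}$. Let $H_d(0)=0$. Give $H_d$ slope $-(b-1-d_k)b^{t-k}$ on the left part, slope $d_kb^{t-k}$ on the right part, and slope $0$ on $J_t$.

The two slopes of index $k$ have absolute values in $[b^{t-k},b^{t-k+1})$. This gives convexity, the slope bound, and (b). The fall on each left part equals the rise on the corresponding right part, so $H_d$ takes equal values at the two ends of every $J_k$. Hence (a) holds, and outside the interior of $J_k$ the function depends only on $d_1,\dots,d_k$. This proves (c). □

For $j=\sum_{h<p}\epsilon_h2^h$ with $\epsilon_h\in\{0,1\}$, put $\sigma(j)=\sum_{h<p}\epsilon_h8^h$. Then $\sigma$ is strictly increasing and $\sigma(j)<Q^3/7$. Define

$$
\gamma_i(j)=j+Q\sigma(j)\quad(i<m),\qquad\gamma_m(j)=0.\tag{3.3}
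$$

From $\xi=\xi^{i,j}$ form two strings $d=d^{i,j}$ and $\bar d=\bar d^{i,j}$ by

$$
d_k=1+\xi_k\ \ (k\le t),\qquad\bar d_k=b-2-\xi_k\ \ (k<t),\qquad\bar d_t=b-2-\xi_t-\gamma_i(\xi_t).\tag{3.4}
$$

All these digits lie in $\{1,\dots,b-2\}$. Each of $d_k$ and $\bar d_k$ is an injective function of $\xi_k$, and

$$
a(d)+a(\bar d)=A-1-\gamma_i(\xi_t).\tag{3.5}
$$

Let $\Psi$ be the function on $\{0,\dots,K_0\}$ with $\Psi(0)=0$ and slope $2A\sigma(j)$ on $[jA,(j+1)A]$. Put

$$
\Phi_i(jA+x)=\Psi(jA+x)+H_{d^{i,j}}(x)\qquad(0\le j<Q,\ 0\le x\le A),\tag{3.6}
$$

and define $\bar\Phi_i$ in the same way from $\bar d^{i,j}$. By Lemma 3.1(a) these functions are well defined and convex. By Lemma 3.1(b), if

$$
2A\sigma(j)<\theta<2A\sigma(j)+1,\tag{3.7}
$$

then $\Phi_i(y)-\theta y$ has the unique minimizer $jA+a(d^{i,j})+1$. The analogous statement holds for $\bar\Phi_i$.

### 3.2. The instances

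For $1\le i\le m$ take two variables $y_i,\bar y_i$, each of weight $W_i=(2A)^{m-i}$. For every pair $k=(l,h)$ with $1\le l<m$ and $0\le h<p$, put

$$
\omega_k=8^hW_{l+1},\qquad\delta_k=2A\,8^hD^{m-1-l},\tag{3.8}
$$

and take a variable $u_k$ of weight $\omega_k$ and a variable $v_k$ of weight $-\omega_k$. These weights form the vector $w$. Write $k\prec k'$ if $\delta_k>\delta_{k'}$. Thus the pairs are ordered by increasing $l$ and then by decreasing $h$.

For $k=(l,h)$ define

$$
C_k(x)=\sum_{k'\succ k}\omega_{k'}\big((u_{k'}-v_k)^++(u_k-v_{k'})^+\big)+\sum_{i\ge l+2}W_i\big((y_i-v_k)^++(\bar y_i-v_k)^+\big).\tag{3.9}
$$

Every variable ranges over $\{0,\dots,K_0\}$. On this box put

$$
\begin{aligned}
f(x)={}&\sum_iW_iD^{m-i}\big(\Phi_i(y_i)+\bar\Phi_i(\bar y_i)\big)\\
&+\sum_k\delta_k\Big(\tfrac12\omega_k(u_k-v_k)+C_k(x)\Big)-D^{m-1}\langle w,x\rangle,
\end{aligned}\tag{3.10}
$$

and let

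$$
\beta=(A+1)\sum_iW_i-K_0\sum_k\omega_k.\tag{3.11}
$$

The function $f$ is integer-valued and has the form (2.2), so it is L$^\natural$-convex. Only the terms $\Phi_i$ and $\bar\Phi_i$ depend on the hidden strings. In particular, $w$ and $\beta$ do not.

For $k=(l,h)$ let $\epsilon_k$ be the coefficient of $2^h$ in the binary expansion of $j_l$.

**Theorem 3.2**: *For this instance Problem $(P)$ has a unique optimal solution $x^*$, given by*

$$
\begin{aligned}
&y_i^*=j_{i-1}A+a(d^{i,j_{i-1}})+1,&&u_k^*=K_0\epsilon_k,\\
&\bar y_i^*=j_{i-1}A+a(\bar d^{i,j_{i-1}})+1,\qquad&&v_k^*=K_0(1-\epsilon_k).
\end{aligned}\tag{3.12}
$$

(Proof) By (3.5),

$$
\langle w,x^*\rangle=\sum_iW_i\big(2Aj_{i-1}+A+1-\gamma_i(j_i)\big)+K_0\sum_k\omega_k(2\epsilon_k-1).
$$

For $1\le l<m$ the terms that depend on $j_l$ add up to

$$
2AW_{l+1}j_l+2K_0W_{l+1}\sigma(j_l)-W_l\gamma_l(j_l).
$$

This is zero by (3.3), since $W_l=2AW_{l+1}$ and $K_0=QA$. As $j_0=0$ and $\gamma_m=0$, we get $\langle w,x^*\rangle=\beta$.

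Now put

$$
\tau=\frac12+\sum_k\delta_k\epsilon_k=\frac12+\sum_{l=1}^{m-1}2A\sigma(j_l)D^{m-1-l},\qquad\lambda=\tau-D^{m-1}.\tag{3.13}
$$

The integers $2A\sigma(j_l)$ are less than $D$, so they are the digits of $\tau-\frac12$ in base $D$. Hence $\lambda<0$. By Proposition 2.1 it suffices to show that $x^*$ is the only minimizer of $f_\lambda$.

Obtain a function $S$ from $f_\lambda$ by replacing, inside each $C_k$, the two variables $u_k,v_k$ by the constants $u_k^*,v_k^*$. Then $S(x^*)=f_\lambda(x^*)$. For $0\le\alpha\le K_0$ we have

$$
(\alpha-v_k^*)^+=\epsilon_k\alpha,\qquad(u_k^*-\alpha)^+=\epsilon_k(K_0-\alpha).
$$

Therefore $S$ is separable, and we examine it one variable at a time.

The part of $S$ that depends on $y_i$ is $W_iD^{m-i}(\Phi_i(y_i)-\theta_iy_i)$, where

$$
\theta_i=D^{i-m}\Big(\tau-\sum_{l=1}^{i-2}2A\sigma(j_l)D^{m-1-l}\Big).
$$

By (3.13), $\theta_i$ satisfies (3.7) with $j=j_{i-1}$. So $y_i^*$ is the unique minimizer of this part. The same argument applies to $\bar y_i^*$.

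The part that depends on $u_k$ and $v_k$ is

$$
\omega_k\big(\tfrac12\delta_k-\epsilon_k\delta_k-\rho_k\big)(u_k-v_k),\qquad\text{where }\ \rho_k=\tfrac12+\sum_{k'\succ k}\delta_{k'}\epsilon_{k'}.
$$

The numbers $\delta_k$, followed by $\frac12$, decrease by a factor of at least 8 at each step. Thus $0<\rho_k\le\delta_k/7$. The coefficient of $u_k-v_k$ is positive if $\epsilon_k=0$ and negative if $\epsilon_k=1$, and its absolute value is at least $\frac5{14}\omega_k\delta_k$. With $\Delta_k=|u_k-u_k^*|+|v_k-v_k^*|$ we obtain

$$
S(x)-S(x^*)\ge\frac5{14}\sum_k\omega_k\delta_k\Delta_k,\tag{3.14}
$$

and the inequality is strict if some $y_i$ or $\bar y_i$ differs from its value in $x^*$.

The replacement changes $C_k(x)$ by at most $\Delta_k$ times

$$
\sum_{k'\succ k}\omega_{k'}+2\sum_{i\ge l+2}W_i\ \le\ \frac{\omega_k}7+\Big(\frac{Q^3}7+2\Big)\frac{W_{l+1}}{2A-1}\ \le\ \frac27\,\omega_k,
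$$

where we used $A\ge Q^4$ and $W_{l+1}\le\omega_k$. Hence $f_\lambda(x)\ge S(x)-\frac4{14}\sum_k\omega_k\delta_k\Delta_k$. Together with (3.14) this gives $f_\lambda(x)>f_\lambda(x^*)$ for every $x\ne x^*$. □

## 4. A Lower Bound

We first show that the pointers have to be found one after another, and then choose the parameters.

**Theorem 4.1**: *Suppose that $q\ge n\ge20\log q$, $K\ge q^{20}$, and $B\ge K^8$. Consider a randomized algorithm with probes of width $q$ that solves $(P)$ with probability at least $1/3$ on every $B$-bounded instance with an L$^\natural$-convex function of $n$ variables and a domain of diameter at most $K$. In the worst case it makes*

$$
\Omega\Big(\min\Big\{\frac{\log B}{\log q},\ \frac{n\log K}{\log^2q}\Big\}\Big)\tag{4.1}
$$

*probes. This remains true for functions of the form* (2.2) *on a known box in which all terms involving two variables are known.*

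(Proof) Let $Q=2^p$ be the least power of two with $Q\ge q^3$. Take an instance of Section 3 with $2\le m\le q$, choosing all digits of all strings independently and uniformly. Let $x^0$ be the vertex of the box that minimizes $\langle w,x\rangle$. It is feasible and does not depend on the strings. We claim that a deterministic algorithm with $R\le mt/40$ probes succeeds with probability less than $1/3$. By averaging, the claim then holds for randomized algorithms too.

*A stronger oracle.* Regard a probed value $jA+x$ of $y_i$ or $\bar y_i$, with $0\le j<Q$ and $0\le x<A$, as a *guess* for $\xi^{i,j}$. By (3.4) each base-$b$ digit of $x$ agrees with at most one value of the corresponding digit of $\xi^{i,j}$. A probe contains at most $2q$ guesses at each level.

For each string the oracle keeps a revealed prefix, initially empty. During a probe it reveals the next digit as long as one remains and some guess for that string agrees with the whole revealed prefix. By Lemma 3.1(c), the revealed digits determine the answer to the probe. We let the algorithm see these digits. Conditioned on the history, all other digits remain independent and uniform.

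For $k\ge1$, a guessed string gains more than $k$ digits in one probe with probability at most $2qQ^{-k}$. Its expected gain is therefore at most $1+2q/(Q-1)\le2$.

*Progress along the pointers.* Call $\xi^{i,j_{i-1}}$ the *true string* of level $i$. Call a string *complete* if all its digits are revealed.

At the start of a probe, the history identifies the first incomplete true string, if there is one. Call the digits that this string gains in the probe *regular*. The expected total number of regular digits is at most $2R\le mt/20$. So with probability at least $9/10$ there are fewer than $mt/2$ of them.

Call a digit of the true string of level $i\ge2$ *early* if it is revealed by a probe at whose start the true string of level $i-1$ is incomplete. Fix a probe and condition on the preceding history. For each $j$, consider the event that the true string of level $i-1$ is incomplete and $j_{i-1}=j$. Its probability is at most $1/Q$, as we see by conditioning further on the levels below $i-1$. It is also independent of the strings of level $i$. Those strings gain at most $4q$ digits in expectation, so the expected number of early digits at this level in this probe is at most $4q/Q$.

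The expected total number of early digits is thus at most $4qmR/Q\le t/10$. With probability at least $9/10$ there are fewer than $t$ of them.

Suppose that both bounds hold. A true string cannot become complete while its predecessor is incomplete, since all its $t$ digits would then be early. Hence the complete true strings always form an initial segment, and every revealed digit of a true string is regular or early. Fewer than $mt/2+t\le mt$ such digits are revealed, so the true string of level $m$ is incomplete at the end.

Condition on the final history and on the levels below $m$. If the true string of level $m$ is incomplete, its last digit is uniform. By Theorem 3.2 a correct output determines this digit. The probability of success is therefore at most $1/10+1/10+1/Q<1/3$, which proves the claim.

*The parameters.* We have $Q\le q^4$ and $p\le4\log q$. Put

$$
t=\lfloor\log_b(K/Q)\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac n{2p+2},\ \frac{\log B}{4\log K}\Big\}\Big\rfloor.
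$$

The assumptions give $t\ge1$, $t=\Omega(\log K/\log q)$, $2\le m\le q$, and $K_0\le K$. The instance has at most $2m(p+1)\le n$ variables. Pad it with variables of weight 1 and zero cost on $\{0,\dots,K_0\}$. These vanish at the optimum, since the multiplier in (3.13) is negative.

All weights are at most $K^{m-1}$ in absolute value. Moreover $D\le K^2$, $\delta_k\le D^{m-1}$, and $|\Phi_i|,|\bar\Phi_i|\le DK$. When expanded, (3.10) has at most $n^2+2n\le K$ terms, each of absolute value at most $K^{3m}$. Thus $|f|\le K^{4m}\le B$ and $|\beta|\le nK^m\le B$. Finally, $mt/40$ is at least of the order (4.1). □

The optimal solution in Theorem 3.2 is integral. Hence Theorem 4.1 also holds when $x$ is required to be an integer vector.

## 5. Upper Bounds and Related Algorithms

We now show that Theorem 4.1 is nearly tight, and that it does not extend to the other two cases of [4].

### 5.1. General weight vectors

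In this subsection $f$ is L$^\natural$-convex. We shall examine all scales in one probe and combine the moves found at well separated scales.

Call $a,d\in\mathbf R^E$ *similarly ordered* if $(a(e)-a(e'))(d(e)-d(e'))\ge0$ for all $e,e'\in E_0$. The next lemma is a continuous form of the parallelogram inequality (see [10]).

**Lemma 5.1**: *If $a$ and $d$ are similarly ordered, then*

$$
\hat f(x+a)+\hat f(x+d)\le\hat f(x)+\hat f(x+a+d).\tag{5.1}
$$

(Proof) Assume that the right-hand side is finite. Work in $\mathbf R^{E_0}$ with the function $\tilde f$ of (F2), which is invariant under adding multiples of $\mathbf 1$.

First let $a=\alpha\chi_X$ and $d=\alpha'\chi_Y$ with $Y\subseteq X$ and $\alpha,\alpha'\ge0$. Then (5.1) is the submodular inequality for the points $x+\alpha\mathbf 1$ and $x+a+d$.

In general, up to multiples of $\mathbf 1$, the vectors $a$ and $d$ are sums of nonnegative multiples of the characteristic vectors of one chain. Add to $x$ a partial sum of $a$ and a partial sum of $d$. Each coordinate difference of the resulting point lies between its values at $x$ and at $x+a+d$, so $\tilde f$ is finite there. Apply the first case to every pair of summands, at the point given by the preceding partial sums. These inequalities add up to (5.1). □

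**Lemma 5.2**: *For any $z\in\mathrm{dom}\hat f$, one probe of width $8n^2\lceil\log K\rceil$ determines a polyhedral convex function $U_z\ge\hat f$ such that*

$$
U_z\big(\tfrac34z+\tfrac14x\big)\le\tfrac34\hat f(z)+\tfrac14\hat f(x)\qquad(x\in\mathrm{dom}\hat f).\tag{5.2}
$$

(Proof) Let $M$ be the least power of two with $M\ge n$, and let $N=\lceil\log_MK\rceil$. Put $s_{-1}=0$ and $s_k=M^k$ for $0\le k\le N$. Write $\mathrm{osc}(d)=\max_{e,e'\in E_0}(d(e)-d(e'))$.

A *move of scale $k$* is a pair $(a,d)$ with $z+a,\ z+a+d\in\mathrm{dom}\hat f$ that satisfies the following.

(i) If $k=0$, then $a=\mathbf 0$. If $k\ge1$, then $a$ and $a+d$ belong to $s_{k-1}\mathbf Z^E$ and have norm at most $ns_k$.

(ii) $\mathrm{osc}(d)\le n(s_k-s_{k-1})$.

(iii) For $e,e'\in E_0$, if $d(e)>d(e')$, then $a(e)-a(e')\ge s_{k-1}$.

Its *cost* is $\hat f(z+a+d)-\hat f(z+a)$. In coordinate $e$ we probe the values

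$$
\lfloor z(e)\rfloor+is_{k-1}+i'\qquad(1\le k\le N,\ \ i\in\mathbf Z,\ |i|\le nM,\ \ i'\in\{0,1\}).
$$

There are at most $2N(2nM+1)\le8n^2\lceil\log K\rceil$ of them. By (F2) this probe determines all moves and their costs.

Choose a parity, and for each scale $k$ of that parity choose a move $(a_k,d_k)$ of cost $c_k$. We claim that

$$
\hat f\Big(z+\sum_kd_k\Big)\le\hat f(z)+\sum_kc_k.\tag{5.3}
$$

Add the moves in increasing order of scale, and let $d'$ be the sum of the vectors $d_l$ that precede $d_k$. If $k\le1$, then $d'=\mathbf 0$. Otherwise (ii) gives $\mathrm{osc}(d')\le ns_{k-2}\le s_{k-1}$. By (iii), $a_k-d'$ and $d_k$ are similarly ordered. Lemma 5.1 at the point $z+d'$ now gives $\hat f(z+d'+d_k)\le\hat f(z+d')+c_k$. This proves (5.3).

Let $U_z$ be the lower convex envelope of all the pairs $(z+\sum_kd_k,\ \hat f(z)+\sum_kc_k)$, taken over both parities. Then $U_z\ge\hat f$ by (5.3). It is polyhedral, since there are finitely many moves of positive scale, and the cost at scale 0 is a polyhedral function on a polytope.

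It remains to prove (5.2). Decompose $x-z$ according to its level sets in $E_0$. This gives $x-z=\sum_j\theta_jg_j$ with at most $n$ terms, where $0<\theta_j\le K$ and the vectors $g_j\in\{0,1\}^E\cup\{0,-1\}^E$ are pairwise similarly ordered. For $\mathbf 0\le r\le\theta$ put

$$
\Gamma(r)=\hat f\Big(z+\sum_jr_jg_j\Big)-\hat f(z).
$$

This function is finite and convex. By Lemma 5.1, for each $r'\ge\mathbf 0$ the increment $\Gamma(r+r')-\Gamma(r)$ is nondecreasing in $r$. Raising the coordinates one at a time, we get

$$
\Gamma(r)\le\sum_j\frac{r_j}{\theta_j}\big(\Gamma(\theta_1,\dots,\theta_j,0,\dots,0)-\Gamma(\theta_1,\dots,\theta_{j-1},0,\dots,0)\big).\tag{5.4}
$$

Choose $r$ at random as follows. If $\theta_j<1$, put $r_j=\theta_j/2$. Otherwise let $r_j\in\{0,2^{\lfloor\log\theta_j\rfloor}\}$ have expectation $\theta_j/2$. By (5.4) the expectation of $\Gamma(r)$ is at most $\Gamma(\theta)/2$.

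For $-1\le k\le N$ put $r^k_j=\min\{r_j,s_k\}$, and for $k\ge0$ put

$$
a_k=s_{k-1}\sum_{j:\,r_j>s_{k-1}}g_j,\qquad d_k=\sum_j(r_j^k-r_j^{k-1})g_j.
$$

Then $(a_k,d_k)$ is a move of scale $k$. For (i), note that if $k\ge1$ and $r_j>s_{k-1}$, then $r_j$ is a power of two and hence a multiple of $s_{k-1}$. Condition (ii) holds since there are at most $n$ terms. For (iii), if $d_k(e)>d_k(e')$, then $g_j(e)\ge g_j(e')$ for every $j$, with strict inequality for some $j$ with $r_j>s_{k-1}$.

The coefficient vector of $a_k$ is at most $r^{k-1}$, so the cost of this move is at most $\Gamma(r^k)-\Gamma(r^{k-1})$. Over all scales, the vectors $d_k$ add up to $\sum_jr_jg_j$ and the costs add up to at most $\Gamma(r)$. Now keep only the scales of a uniformly random parity. The expected displacement is $(x-z)/4$, and the expected cost is at most $(\hat f(x)-\hat f(z))/4$. Convexity of $U_z$ gives (5.2). □

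Lemma 5.2 leads to the following algorithm.

**Algorithm** MS

**Input**: A $B$-bounded instance and a feasible point $x^0$.

**Output**: An optimal solution.

**Step 1**: Put $z\leftarrow x^0$.

**Step 2**: Repeat $\lceil\log_{4/3}(4n^2B^3)\rceil$ times: determine $U_z$, and replace $z$ by a minimizer of $U_z(x)$ subject to $\langle w,x\rangle\le\beta$.

**Step 3**: Probe $\lfloor z\rfloor+\{0,1\}^E$. Return a best feasible point of the cube $\lfloor z\rfloor+[0,1]^E$.

(End)

**Theorem 5.3**: *For a $B$-bounded instance with an L$^\natural$-convex function and any weight vector, Algorithm* MS *finds an optimal solution with $\mathrm O(\log(nB))$ probes of width $8n^2\lceil\log K\rceil$.*

(Proof) Apply (5.2) to an optimal solution $x$. The point $\frac34z+\frac14x$ is feasible, so each iteration multiplies $\hat f(z)-\hat f(x)$ by at most $3/4$. This gap is initially at most $2B$. Hence it is less than $1/(nB)^2$ after Step 2.

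By (F2), the optimal value and the value found in Step 3 are each attained at a lattice point, or at a point where an edge $[y,y+\chi_X]$ with $w(X)\ne0$ meets the hyperplane $\langle w,x\rangle=\beta$. Both are therefore rational numbers with denominators at most $nB$. They differ by less than $1/(nB)^2$, so they are equal. □

### 5.2. Positive weight vectors and M$^\natural$-convex functions

The next bounds do not involve $B$. We obtain them by applying Megiddo's parametric search [9] to scaling.

**Theorem 5.4**: *Let $q\ge(8n)^4$ and $T=\lceil\log K/\log q\rceil$. Problem $(P)$ can be solved with the following numbers of probes of width $q$:*

(a) *$\mathrm O(T^2)$, if $f$ is L$^\natural$-convex and $w$ is positive;*

(b) *$\mathrm O(nT^2)$, if $f$ is L$^\natural$-convex and $w$ is arbitrary;*

(c) *$\mathrm O(T^2)$, if $f$ is M$^\natural$-convex and $w$ is arbitrary.*

(Proof) Put $r=\lfloor q^{1/8}\rfloor\ge2$. For a box $C$ with center $z\in\mathrm{dom}f$ and radius $\rho$, define

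$$
s=\lceil\rho/(10nr)\rceil,\qquad G=C\cap(z+s\mathbf Z^E).
$$

The grid $G$ has at most $20nr+1$ values per coordinate. Suppose that $C$ contains a minimizer of $f_\lambda$. By (F3), every minimizer of $f_\lambda$ on $G$ is within distance $ns$ of a global minimizer. If $s\ge2$, then $4ns<\rho/r$. Starting with center $x^0$ and radius $K$, we can therefore minimize $f_\lambda$ with $\mathrm O(T)$ probes of width $20nr+1$.

Call this computation a *test* of $\lambda$. Call $\lambda$ *low* if the minimizer found is feasible, and *high* otherwise. Since $20n^2r(20nr+1)\le q$, a *batch* of $20n^2r$ tests can share $\mathrm O(T)$ probes of width $q$.

Test $\lambda=0$, and stop if it is low. Otherwise maintain an interval $I$ whose right end is high and whose left end is low or $-\infty$. Also maintain a box $C$ that contains a minimizer of $f_\lambda$ for every $\lambda\in I$. Initially $I=(-\infty,0]$, and $C$ has center $x^0$ and radius $K$.

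In each stage we probe $G$. The breakpoints of $\lambda\mapsto\min_Gf_\lambda$ divide $I$ into closed *pieces*. Label each piece with the lexicographically least point that minimizes $f_\lambda$ on $G$ for $\lambda$ in its interior. The label is a grid minimizer on the whole piece, and different pieces have different labels.

If $s\ge2$, we find by tests a piece whose ends have the property required of $I$. It becomes the new $I$, and the box of radius $4ns$ about its label becomes the new $C$. After $\mathrm O(T)$ stages we have $s=1$. Then tests inside $I$ need no further probes, and we select such a piece once more. Its label $y$ is a global minimizer throughout the piece.

If $y$ is feasible, combine it with the infeasible minimizer at the right end. If $y$ is infeasible, then the left end is finite, because minimizers of $f_\lambda$ are feasible for all sufficiently negative $\lambda$. In that case combine $y$ with the feasible minimizer at the left end. In both cases Proposition 2.1 gives an optimal solution. It remains to count the batches in a stage.

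(a) Here the label is the least minimizer of a submodular function on a lattice. It is nondecreasing in $\lambda$ by the monotonicity theorem of Topkis [16]. A chain in $G$ has at most $20n^2r+1$ points, so one batch tests all breakpoints.

(b) There are at most $|G|\le(20nr+1)^n$ pieces. Testing $20nr$ breakpoints that split the remaining pieces as evenly as possible, we isolate one piece in $n$ batches.

(c) When $s\ge2$ we first merge consecutive pieces into groups. A new group starts whenever a label is at distance greater than $3ns$ from the first label of the current group. A group with its first label can serve as a piece, since the new box has radius $4ns$. We show that there are at most $20n^2r+1$ groups, so that one batch suffices.

Let $y^1,y^2,\dots$ be the first labels of the groups. Choose $\lambda_1<\lambda_2<\cdots$ in the interiors of their pieces. For the analysis, number the elements of $E$ in the order used for lexicographic comparison, add $\sum_i\varepsilon^ix(e_i)$ to $f$, and restrict $f$ to $C$. For small $\varepsilon>0$, the point $y^i$ is then the unique grid minimizer at $\lambda_i$. Moreover, $f_\lambda$ has a unique minimizer $x(\lambda)$ on $C$ for all but finitely many $\lambda$. Move the $\lambda_i$ slightly to avoid the exceptions. By (F3), $x(\lambda_i)$ is within $ns$ of $y^i$. Hence consecutive points $x(\lambda_i)$ are more than $ns$ apart.

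Choose $\pi\in\mathbf Z^E$ with $\|\pi\|_\infty\le n$ such that $w(e)>w(e')$ implies $\pi(e)>\pi(e')$ for all $e,e'\in E_0$. At an exceptional $\lambda$, the left limit $x$ of $x(\cdot)$ is the unique point of least weight in the set $Z$ of minimizers. Each vector $g$ in (F4) therefore has $\langle w,g\rangle>0$, and so $\langle\pi,g\rangle\ge1=\|g\|_\infty$.

Thus the length of each jump of $x(\cdot)$ is at most the increase in $\langle\pi,x(\cdot)\rangle$. The total length of the jumps is at most $2n^2\rho\le20n^3rs$. Dividing by $ns$ gives the required bound on the number of groups. □

**Corollary 5.5**: *Let $q=(8n)^4$ and $K=q^{20}$, with no bound on $B$. For L$^\natural$-convex functions with positive weights, and for M$^\natural$-convex functions with arbitrary weights, $\mathrm O(1)$ probes of width $q$ solve $(P)$. For L$^\natural$-convex functions with arbitrary weights, the number of probes required is $\Omega(n/\log n)$ and $\mathrm O(n)$.* □

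## 6. Concluding Remarks

For functions of the form (2.2) with an oracle for each term, a probe of width $q$ can be carried out in one round of at most $q^2$ evaluations per term. The proof of Theorem 4.1 applies to rounds of $q$ evaluations per term. For these functions our results therefore also bound the usual number of rounds of parallel evaluation.

Lemma 5.2 does not involve the constraint. Given a feasible point, Step 2 of Algorithm MS thus reaches additive error $\varepsilon$ in $\mathrm O(\log(2+B/\varepsilon))$ probes under any number of linear inequalities. We do not claim that its computation between probes takes polynomial time.

Two gaps remain. Where both theorems apply and the first term of (4.1) is the smaller, Theorems 4.1 and 5.3 differ by a factor $\log q$. For unrestricted $B$, Theorems 4.1 and 5.4(b) differ by a factor $\log K$.
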